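\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\1{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\title{Exact statistical inference for Sobol indices of bounded models\\
at fixed sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for Sobol indices are usually either asymptotic or
conservative. Assume that a bound on the model output is known. From a pick
freeze sample of any size $N\ge2$ and one auxiliary uniform variable, we build
an interval whose coverage is exactly $1-\alpha$ for every model. It applies to
one index or to one linear combination of indices. When the asymptotic variance
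is positive, its endpoints are within $O_\P(1/N)$ of those given by the central
limit theorem. This follows from a general result: every bounded $U$-statistic
admits a monotone randomized $p$-value that is exactly uniform whenever the
kernel has mean zero. At non-degenerate local alternatives, the resulting
one-sided test is within $O(1/N)$ of the best power attainable by a test that is
valid for all laws satisfying this null hypothesis.
\end{abstract}

\tableofcontents

\section{Introduction}

When the inputs of a computer code are uncertain, Sobol indices \cite{sobol}
tell which share of the output variance is due to each group of inputs. They are
commonly estimated by the pick freeze method, which reruns the code with one
group of inputs kept and the others redrawn. The estimates serve to rank inputs
or to discard some of them, so they need reliable error statements.

Continuing \cite{janon}, Gamboa, Janon, Klein, Lagnoux and Prieur \cite{gjklp}
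gave statements of two kinds. Their central limit theorem (CLT) yields short
intervals and significance tests, with a level that is right only in the limit.
Their concentration and Berry-Esseen inequalities hold at each sample size, but
are conservative and involve unknown moments. This raises the question of
whether an interval can be as short as the CLT interval and have exactly its
nominal level, for every model and every sample size.

We show that it can, if the output has a known bound and randomization is
allowed. A test whose size is the same at all null laws is called
\emph{similar}, and constructing powerful similar tests is a classical problem
\cite{lehmann,linnik}. We treat it for all hypotheses
$\E\,\psi(W_1,\dots,W_r)=0$ with $\psi$ bounded and real valued. We construct a
randomized statistic $G_N$ with three properties.
\begin{enumerate}
\item It is exactly standard Gaussian under every null law and for every
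$N\ge r$, and it increases with each observed value of $\psi$
(Theorem \ref{th:exact}).
\item At non-degenerate null laws, it differs from the self-normalized
$U$-statistic by $O(N^{-1/2})$ in every $L^q$, $q<\infty$. This order cannot be
improved in general (Theorem \ref{th:close}).
\item At non-degenerate local alternatives, its one-sided test is within
$O(1/N)$ of the nonparametric power envelope (Theorem \ref{th:power}).
\end{enumerate}

The closest earlier work concerns means, that is, $r=1$. Romano and Wolf
\cite{romano} built intervals for a bounded mean with coverage at least
$1-\alpha$ and with the CLT length to first order. Further constructions with
these two properties are in \cite{austern,martinez,ming}. Zhu and Duchi
\cite{zhu} obtain valid and asymptotically optimal mean tests through a
leave-one-out duality. Exact size can be reached by turning the data into coin
flips \cite{schlag}, in general at a first-order loss of efficiency. For a mean
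and a single level, it can also be reached by confining a betting martingale, of
the kind used in \cite{martinez}, to $[0,1]$. We know of no earlier statistic
with the three properties above, even for a mean. Sobol indices lead to $r=2$,
because the mean of the output is unknown.

Our construction draws on several known ideas. Hoeffding \cite{hoeffding}
described the unbiased estimators of zero under linear constraints as
leave-one-out sums. Our choice of such a sum imitates the solution of Stein's
equation \cite{chen}. For $r=1$ it is built from Mykland's dual likelihood
\cite{mykland}, integrated as in Cover's universal portfolio \cite{cover}. For
$r\ge2$ we replace this likelihood by a matching polynomial \cite{heilmann}.

Section \ref{s:pf} expresses the estimation of Sobol indices through a
$U$-statistic. Section \ref{s:exact} constructs the exact pivot. Sections
\ref{s:close} and \ref{s:power} compare it with the CLT statistic and with the
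most powerful test. Section \ref{s:centered} gives a closed formula for the
centered case. We treat one real parameter at a time, and we do not address the
size of the constants or the computing cost.

\section{Pick freeze method and $U$-statistics}\label{s:pf}

\subsection{Model and Sobol indices}

Let $Y=f(X_1,\dots,X_p)$, where the inputs are independent. We assume that
\begin{equation}\label{e:model}
|Y|\le b\ \text{ for a known } b,\qquad V:=\Var(Y)>0 .
\end{equation}
For $u\subset\{1,\dots,p\}$, the closed Sobol index is
$S^u=\Var(\E(Y\mid X_i,\,i\in u))/V$. Let $Y^u$ be the output when the inputs
outside $u$ are replaced by independent copies. Then $\Cov(Y,Y^u)=VS^u$
\cite{janon}. Our parameter is
\[
S=\sum_{j=1}^k a_jS^{u_j}\in[-1,1],
\]
for given sets $u_1,\dots,u_k$ and coefficients with $\sum_j|a_j|=1$. We observe
$N\ge2$ independent copies $W_1,\dots,W_N$ of $W=(Y,Y^{u_1},\dots,Y^{u_k})$.

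\subsection{Estimation of $S$: a kernel of degree two}

Let $Z$ be the average of the $k+1$ coordinates of $W$, and $M$ the average of
their squares. With primes denoting a second observation, set
\begin{align*}
\psi^C(W,W')&=\sum_{j=1}^k a_j\Big(\frac{YY^{u_j}+Y'{Y'}^{u_j}}2
 -\frac{(Y+Y^{u_j})(Y'+{Y'}^{u_j})}4\Big),\\
\psi^V(W,W')&=\frac{M+M'}2-ZZ' .
\end{align*}
These kernels have means $SV$ and $V$. They satisfy $|\psi^C|\le2b^2$ and, since
$M\ge Z^2$, also $0\le\psi^V\le2b^2$. Hence
\begin{equation}\label{e:kernel}
\psi_\theta=\frac{\psi^C-\theta\psi^V}{6b^2},\qquad \theta\in[-2,2],
\end{equation}
takes values in $[-1,1]$, is nonincreasing in $\theta$, and has mean zero at
$\theta=S$. The second estimator of \cite{gjklp} gives for $S$ the estimate
\[
T_N=\frac{\sum_{i,l\le N}\psi^C(W_i,W_l)}{\sum_{i,l\le N}\psi^V(W_i,W_l)} .
\]
Its asymptotic variance is
$\sigma^2=V^{-2}\Var\big(\sum_ja_jYY^{u_j}-SM\big)$, computed after subtracting
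$\E Y$ from all outputs.

\medskip\noindent\textbf{Notation.}
In the general results, $W_1,\dots,W_N$ are i.i.d.\ with law $P$ on any
measurable space, and $\psi$ is a symmetric measurable kernel of degree
$r\le N$ with values in $[-1,1]$. Put
\[
m(P)=\E\,\psi(W_1,\dots,W_r),\quad
\dot\psi_P(w)=\E\,\psi(w,W_2,\dots,W_r)-m(P),\quad
\zeta(P)=\E\,\dot\psi_P(W_1)^2 .
\]
We call $P$ \emph{non-degenerate} if $\zeta(P)>0$. The letters $I,J$ denote
$r$-element subsets of $[N]=\{1,\dots,N\}$, and $U_N$ is the average of the
values $\psi(W_I)$. Define
\[
\kappa_I=\binom{N-1}{r-1}^{-1}\psi(W_I),\qquad g_i=\sum_{I\ni i}\kappa_I,\qquad
K=\sum_I\kappa_I,\qquad Q=\sum_{i=1}^Ng_i^2 .
\]
The self-normalized $U$-statistic is
\[
t_N=\frac K{\sqrt Q}=\frac{\sqrt N\,U_N}{r\sqrt{Q/N}},
\]
with $t_N=0$ if $Q=0$. Since $rK=\sum_ig_i$, we have $|t_N|\le\sqrt N$. Finally,
$\Phi$ is the standard Gaussian distribution function, and $\xi$ is uniform on
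$(0,1)$ and independent of the sample.

\section{Exact pivot with applications to significance tests}\label{s:exact}

\subsection{Main results}

For $A\subset[N]$, define the matching polynomial
\[
L_A(\lambda)=\sum_{\mathcal M}\ \prod_{I\in\mathcal M}\lambda\kappa_I ,
\]
where $\mathcal M$ runs over the families of pairwise disjoint $r$-subsets of
$A$. The empty family contributes $1$, so $L_A(0)=1$. For a constant $c>0$ and
$|\lambda|\le c$, consider the tilted Laplace density and its distribution
function,
\[
\nu_\lambda(x)=\frac{4c^2-\lambda^2}{4c}\,e^{\lambda x-2c|x|},\qquad
D_\lambda(x)=\int_{-\infty}^x\nu_\lambda(y)\,dy .
\]
For $\alpha\in(0,1)$, set
\[
H_A(\alpha,x)=\int_{-c}^c(\alpha-\1_{\lambda<0})
 (D_\lambda(x)-\1_{\lambda<0})L_A(\lambda)\,d\lambda,\qquad
h_A(\alpha)=\inf_{x\in\R}H_A(\alpha,x),
\]
and
\begin{equation}\label{e:F}
F_N(\alpha)=\alpha+\sum_I\kappa_I\,h_{[N]\setminus I}(\alpha).
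\end{equation}
The two factors in each term of this sum are independent, so
$\E F_N(\alpha)=\alpha$ when $m(P)=0$. The main task is to show that $F_N$ is a
distribution function for every possible sample.

\begin{theorem}\label{th:exact}
For each $r\ge1$ there is $c=c(r)>0$ such that the following holds for all
$N\ge r$ and all symmetric kernels $\psi$ of degree $r$ with $|\psi|\le1$.
\begin{enumerate}
\item $F_N$ is an increasing bijection of $(0,1)$. It is jointly continuous in
$\alpha$ and $(\kappa_I)_I$, and strictly increasing in each $\kappa_I$.
\item Let $\pi_N=F_N^{-1}(\xi)$ and $G_N=\Phi^{-1}(1-\pi_N)$. If $m(P)=0$, then
$\pi_N$ is uniform on $(0,1)$ and $G_N\sim\mathcal N(0,1)$.
\item For all $P$ and $\alpha\in(0,1)$, the number $\P(\pi_N\le\alpha)-\alpha$
has the sign of $m(P)$.
\end{enumerate}
\end{theorem}

Write $\pi_N(\theta)$ and $G_N(\theta)$ for the statistics built from the kernel
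\eqref{e:kernel}, with the same $\xi$ for all $\theta$.

\begin{cor}\label{c:sobol}
For every model satisfying \eqref{e:model}, every $N\ge2$ and every
$\alpha\in(0,1)$, the set
\[
\mathcal I_N=\{\theta\in[-2,2]:\ \alpha/2\le\pi_N(\theta)\le1-\alpha/2\}
\]
is a closed interval, possibly empty, and
\[
\P(S\in\mathcal I_N)=1-\alpha .
\]
The test that rejects $H_0:S\le\theta$ when $\pi_N(\theta)\le\alpha$ has
rejection probability exactly $\alpha$ if $S=\theta$, at most $\alpha$ if
$S<\theta$, and at least $\alpha$ if $S>\theta$.
\end{cor}

\begin{proof}
By Theorem \ref{th:exact}, $\pi_N(\theta)$ is continuous and nondecreasing in
$\theta$, and $\pi_N(S)$ is uniform.
\end{proof}

\subsection{Some particular cases}

\begin{enumerate}
\item With $k=1$ we get exact intervals for any closed index $S^u$, and hence
for any total index $1-S^{u^c}$. Interaction indices are linear combinations of
closed indices and are covered too.
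\item The choice $a=(1/2,-1/2)$, $\theta=0$ compares two indices, as in the
aircraft example of \cite{gjklp}. The choice $a=(1/2,1/2)$, $\theta=0$ gives
exact counterparts of Tests 1 and 3 of that paper.
\item The proof of Corollary \ref{c:sobol} applies to any ratio of the means of
two bounded kernels, over a bounded parameter range, if the denominator kernel
is nonnegative and has positive mean. Examples are the mean, the variance, the
covariance and the regression slope of bounded variables, and Kendall's tau of
an arbitrary pair.
\end{enumerate}

\begin{rem}
Hypotheses of the form $m(P)=0$ are the natural scope of the problem. If
$\varphi$ is any similar test of size $\alpha$ based on $r$ observations, the
symmetrization of $\varphi-\alpha$ is a bounded kernel whose mean vanishes at
all null laws. Already for a mean, boundedness cannot simply be dropped
\cite{bahadur}, and the null law $\delta_0$ shows that randomization is
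necessary.
\end{rem}

\subsection{Proof of Theorem \ref{th:exact}}

Until its last step the proof is deterministic. It concerns any array with
$|\kappa_I|\le\binom{N-1}{r-1}^{-1}$, so that
\begin{equation}\label{e:weights}
\sum_{I\ni i}|\kappa_I|\le1,\qquad
\sum_{I\ni i,j}|\kappa_I|\le\frac rN\quad(i\ne j).
\end{equation}
In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $r$, and
\emph{not on $c$}. We drop the subscript $A$ when $A=[N]$, and write a
superscript $I$ when $A=[N]\setminus I$. The definition of $L_A$ gives, for
$i\in A$ and $J\subset A$,
\begin{equation}\label{e:rec}
L_A=L_{A\setminus i}+\lambda\sum_{i\in I\subset A}\kappa_IL_{A\setminus I},
\qquad
L_A'=\sum_{I\subset A}\kappa_IL_{A\setminus I},\qquad
\frac{\partial L_A}{\partial\kappa_J}=\lambda L_{A\setminus J}.
\end{equation}

We first measure the effect on $L$ of deleting observations. The positivity
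statement below follows from a standard induction; see \cite{scott}.

\begin{lemma}\label{l:delete}
There is $c_0=c_0(r)>0$ such that all $L_A$ are positive on $[-c_0,c_0]$.
Moreover, there are numbers $\beta_I\in(0,3r]$ with
$\sum_I|\kappa_I|\beta_I^2\le C(Q+1)$ such that, for $0<|\lambda|\le c_0$ and
$v_I(\lambda):=\lambda^{-1}\log(L/L^I)$,
\begin{align}
|\log(L_{A\setminus I}/L_A)|&\le C|\lambda|\beta_I
 \qquad(I\subset A,\ |A|\ge N-r),\label{e:d1}\\
\textstyle\sum_I\kappa_Iv_I(\lambda)&=Q+O(|\lambda|Q+1),\label{e:d2}\\
L'/L&=K-\lambda\big(Q+O(|\lambda|Q+1)\big).\label{e:d3}
\end{align}
\end{lemma}

\begin{proof}
Take $c_0\le1/(8r)$. We show by induction on $|A|$ that $L_A>0$ and that
$e_i^A:=\log(L_A/L_{A\setminus i})$ satisfies $|e_i^A|\le4|\lambda|$. By
\eqref{e:rec},
\begin{equation}\label{e:ratio}
\frac{L_A}{L_{A\setminus i}}
=1+\lambda\sum_{i\in I\subset A}\kappa_I\frac{L_{A\setminus I}}{L_{A\setminus i}}.
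\end{equation}
Deleting the points of $I\setminus i$ one at a time writes the last ratio as a
product of $r-1$ factors $\exp(-e_l^B)$ with $|B|<|A|$. It is therefore at most
$\exp(1/2)<2$. So \eqref{e:ratio} is within $2|\lambda|\le1/2$ of $1$, which
completes the induction.

Let $d$ be the maximum of $|e_i^A-e_i^{A\setminus j}|$ over all $A$ and all
$i\ne j$ in $A$. Compare \eqref{e:ratio} for $A$ and for $A\setminus j$. By
\eqref{e:weights}, the sets containing $j$ contribute at most $2r|\lambda|/N$.
For each other set, the two ratios differ by at most $2(r-1)d$. The logarithm is
$2$-Lipschitz on $[1/2,\infty)$, so $d\le4r|\lambda|/N+4(r-1)|\lambda|d$. This
gives $d\le8r|\lambda|/N$. Putting $v_i=e_i^{[N]}/\lambda$, we deduce that
\begin{equation}\label{e:add}
\lambda^{-1}\log(L_A/L_{A\setminus I})=\sum_{i\in I}v_i+O(1/N)
\qquad(I\subset A,\ |A|\ge N-r).
\end{equation}

For $A=[N]$, equation \eqref{e:ratio} reads
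$(e^{\lambda v_i}-1)/\lambda=\sum_{I\ni i}\kappa_Ie^{-\lambda(v_I-v_i)}$. With
$\bar v=N^{-1}\sum_j|v_j|$, it follows from \eqref{e:weights} and \eqref{e:add}
that
\[
|v_i-g_i|\le C|\lambda|\,(|v_i|+\bar v+1/N).
\]
Decrease $c_0$ so that $Cc_0\le1/4$ here. Averaging over $i$ gives
$\bar v\le2\sqrt{Q/N}+1/N$. Hence, with $\gamma_i=|g_i|+\sqrt{Q/N}+1/N\le3$,
\[
|v_i|\le C\gamma_i,\qquad |v_i-g_i|\le C|\lambda|\gamma_i,\qquad
\sum_i\gamma_i^2\le6Q+3 .
\]
Set $\beta_I=\sum_{i\in I}\gamma_i$. Then
$\sum_I|\kappa_I|\beta_I^2\le r\sum_i\gamma_i^2$, and \eqref{e:add} gives
\eqref{e:d1}. Since $\sum_I|\kappa_I|\le N$, it also gives
$\sum_I\kappa_Iv_I=\sum_ig_iv_i+O(1)$, whence \eqref{e:d2}. Finally,
\[
L'/L=\sum_I\kappa_Ie^{-\lambda v_I}
=K-\lambda\sum_I\kappa_Iv_I+O(\lambda^2(Q+1)),
\]
which proves \eqref{e:d3}.
\end{proof}

From now on $c\le c_0$, and integrals in $\lambda$ are over $[-c,c]$. Write
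\[
\chi(\lambda)=\alpha-\1_{\lambda<0},\qquad
\rho_x(\lambda)=D_\lambda(x)-\1_{\lambda<0}.
\]
Both have the sign of $\lambda$. The function
\begin{equation}\label{e:E}
E_A(x):=e^{2c|x|}\,\partial_xH_A(\alpha,x)
=\int\chi\,\frac{4c^2-\lambda^2}{4c}\,e^{\lambda x}L_A\,d\lambda
\end{equation}
has a positive derivative and tends to $\pm\infty$ as $x\to\pm\infty$. Its
unique zero $x_A$ is the minimizer of $H_A(\alpha,\cdot)$. By the implicit
function theorem, $x_A$ is smooth in $(\alpha,\kappa)$. Thus $h_A$ is $C^1$, and
its derivatives may be computed with $x_A$ held fixed. Letting $x\to\pm\infty$
in $H_A$ shows that $0\le h_A\le\min(\alpha,1-\alpha)\int L_A$. Therefore
\begin{equation}\label{e:ends}
F_N(0+)=0,\qquad F_N(1-)=1 .
\end{equation}

We next measure the effect of a deletion on the minimizer. Below, $x=x_{[N]}$.

\begin{lemma}\label{l:shift}
If $|A|\ge N-r$ and $|\lambda|\le c$, then
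\begin{equation}\label{e:R}
R_A(\lambda):=\sum_{I\subset A}\kappa_IL_{A\setminus I}
\big(D_\lambda(x^I)-D_\lambda(x)\big)
=L_A\,\nu_\lambda(x)\big(Q+O(cQ+1)\big).
\end{equation}
Moreover, for every $I$,
\begin{equation}\label{e:gap}
0\le H^I(\alpha,x)-h^I(\alpha)
\le C\beta_I^2\int\lambda\chi\,\nu_\lambda(x)L^I\,d\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_I=x^I-x$. Let $\omega$ be the probability measure on $[-c,c]$ with
density proportional to $\lambda\chi\,\nu_\lambda(x)L\ge0$; it does not depend
on $I$. Subtracting $E(x)=0$ from $E^I(x^I)=0$ gives
\[
\int\frac{e^{\lambda(\delta_I-v_I(\lambda))}-1}{\lambda}\,\omega(d\lambda)=0 .
\]
The integrand has the sign of $\delta_I-v_I(\lambda)$, so
$|\delta_I|\le C\beta_I$ by \eqref{e:d1}. A Taylor expansion then yields
$\delta_I=\int v_I\,d\omega+O(c\beta_I^2)$.

Since $\log\nu_\lambda$ is $3c$-Lipschitz,
$D_\lambda(x^I)-D_\lambda(x)=\nu_\lambda(x)(\delta_I+O(c\beta_I^2))$. Also
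$L_{A\setminus I}=L_A(1+O(c\beta_I))$. Hence
\[
R_A=L_A\,\nu_\lambda(x)\Big(\int\sum_{I\subset A}\kappa_Iv_I\,d\omega
+O\big(c(Q+1)\big)\Big).
\]
The sets $I\not\subset A$ have total weight $\sum|\kappa_I|\le r$, so including
them changes the sum by $O(1)$. Now \eqref{e:R} follows from \eqref{e:d2}.

For $y,y'$ between $x$ and $x^I$, formula \eqref{e:E} gives
\[
0\le e^{-2c|y|}(E^I)'(y')\le C\int\lambda\chi\,\nu_\lambda(x)L^I\,d\lambda .
\]
As $E^I(x^I)=0$, integrating twice from $x^I$ proves \eqref{e:gap}.
\end{proof}

The Laplace densities supply the margin that absorbs the $O(1)$ terms. If
$\mu_\lambda$ is the mean of $\nu_\lambda$, then
\begin{equation}\label{e:margin}
-\partial_\lambda D_\lambda(x)=\int_x^\infty(y-\mu_\lambda)\nu_\lambda(y)\,dy
=\int_{-\infty}^x(\mu_\lambda-y)\nu_\lambda(y)\,dy
\ \ge\ \frac{\nu_\lambda(x)}{9c^2}.
\end{equation}
For the inequality, use the first integral if $x\ge\mu_\lambda$ and the second
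otherwise. Either is then at least $\nu_\lambda(x)\int_0^\infty se^{-3cs}ds$.

\medskip\noindent\textbf{Monotonicity in $\alpha$.}
By \eqref{e:F} and \eqref{e:rec},
\[
F_N'(\alpha)=1+\sum_I\kappa_I\int\rho_{x^I}L^I\,d\lambda
=1+\int\rho_xL'\,d\lambda+\int R\,d\lambda .
\]
Integrate by parts. The function $\rho_x$ jumps by $1$ at $0$ and $L(0)=1$, so
this jump cancels the leading $1$:
\[
F_N'(\alpha)=D_c(x)L(c)+(1-D_{-c}(x))L(-c)
+\int\big(R-L\,\partial_\lambda D_\lambda(x)\big)\,d\lambda .
\]
By \eqref{e:R} and \eqref{e:margin},
\begin{equation}\label{e:pos1}
F_N'(\alpha)\ge\Big(\frac1{9c^2}+Q-C(cQ+1)\Big)\int\nu_\lambda(x)L\,d\lambda .
\end{equation}

\noindent\textbf{Monotonicity in $\kappa_J$.}
The function $h^I$ depends on $\kappa_J$ only if $I\cap J=\emptyset$. Thus
\begin{align*}
\frac{\partial F_N}{\partial\kappa_J}
&=h^J+\sum_{I\cap J=\emptyset}\kappa_I\int\lambda\chi\rho_{x^I}
 L_{[N]\setminus(I\cup J)}\,d\lambda\\
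&=h^J+\int\lambda\chi\rho_x\,(L^J)'\,d\lambda+\int\lambda\chi R^J\,d\lambda .
\end{align*}
The function $\lambda\chi\rho_x$ is continuous at $0$ and has the sign of
$\lambda$. Integration by parts therefore produces nonnegative boundary terms,
and
\[
\frac{\partial F_N}{\partial\kappa_J}\ge h^J-H^J(\alpha,x)
+\int\lambda\chi\big(R^J-L^J\partial_\lambda D_\lambda(x)\big)\,d\lambda .
\]
By \eqref{e:R}, \eqref{e:gap} and \eqref{e:margin},
\begin{equation}\label{e:pos2}
\frac{\partial F_N}{\partial\kappa_J}\ge\Big(\frac1{9c^2}+Q-C(cQ+1)\Big)
\int\lambda\chi\,\nu_\lambda(x)L^J\,d\lambda .
\end{equation}

\noindent\textbf{Conclusion.}
Let $C$ be the largest of the constants in \eqref{e:d3}, \eqref{e:pos1} and
\eqref{e:pos2}. Fix $c\le c_0$ with $Cc\le1/4$ and $9Cc^2<1$. Both derivatives
are then positive for every array. With \eqref{e:ends}, this proves part 1.

It follows that $\P(\pi_N\le\alpha)=\E F_N(\alpha)$. The variable $h^I$ is
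bounded and depends only on the $W_j$ with $j\notin I$. Hence
\[
\P(\pi_N\le\alpha)-\alpha=m(P)\binom{N-1}{r-1}^{-1}\sum_I\E\,h^I(\alpha).
\]
Each $h^I(\alpha)=H^I(\alpha,x^I)$ is positive, so parts 2 and 3 follow.\qed

\section{Berry-Esseen type theorems}\label{s:close}

The constant $c=c(r)$ is now fixed, and other constants may depend on it.

\subsection{A moment bound}

\begin{lemma}\label{l:mom}
Let $\phi$ be a centered symmetric kernel of degree $s$ with $|\phi|\le1$, and
let $\mathcal F$ be any family of $s$-subsets of $[N]$. For every integer
$n\ge1$, the $L^{2n}$ norm of $\sum_{B\in\mathcal F}\phi(W_B)$ is at most
$C_{n,s}N^{s-1/2}$. If moreover $\E(\phi(W_1,\dots,W_s)\mid W_1)=0$, it is at
most $C_{n,s}N^{s-1}$.
\end{lemma}

\begin{proof}
Expand the moment of order $2n$. A term vanishes unless each of its $2n$ sets
shares an index with the union of the others, and two indices in the second
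case. A nonzero term thus involves at most $2ns-n$ distinct indices,
respectively $2ns-2n$.
\end{proof}

The ratio $Q/N$ is the average of $\psi(W_I)\psi(W_J)$ over the triples
$(i,I,J)$ with $i\in I\cap J$. Those with $I\cap J\ne\{i\}$ form a fraction
$O(1/N)$. So for $N\ge2r$ we have $Q/N=\widetilde U_N+O(1/N)$, where
$\widetilde U_N$ is a $U$-statistic of degree $2r-1$ with kernel bounded by $1$
and mean $\zeta(P)+m(P)^2$. By Lemma \ref{l:mom}, if $m(P)=0$, every moment of
\begin{equation}\label{e:B}
B_1=\sqrt N\,U_N\qquad\text{and}\qquad B_2=\sqrt N\,(\widetilde U_N-\zeta(P))
\end{equation}
is bounded uniformly in $N$, $P$ and $\psi$.

\subsection{Result for a general kernel}

Put $\ell=-\log(\xi(1-\xi))$. This variable has moments of all orders.

\begin{theorem}\label{th:close}
\begin{enumerate}
\item There is $C=C(r)$ with the following property. For every sample with
$Q>0$ and every $\xi$, if $\varepsilon:=(1+|t_N|^3+\ell)/\sqrt Q\le1/C$, then
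\[
|G_N-t_N|\le C\varepsilon .
\]
\item If $m(P)=0$ and $\zeta(P)\ge\zeta_0>0$, then for every $q\in[1,\infty)$,
\[
\big(\E|G_N-t_N|^q\big)^{1/q}\le\frac{C(q,r,\zeta_0)}{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

\begin{rem}
The order $N^{-1/2}$ is optimal. If $r=1$ and $\psi(W_1)$ is a fair sign, then
$t_N$ lies on a lattice of span $2/\sqrt N$. Any standard Gaussian variable is
at distance at least $1/(2\sqrt N)$ from this lattice with probability tending
to $1/2$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:close}]
In part 1 we may take $\varepsilon$ as small as needed, and so $Q$ as large as
needed. Let $\alpha=\pi_N$, so that $F_N(\alpha)=\xi$, and let $x=x_{[N]}$.
Define
\[
w(\lambda)=\Big(1-\frac{\lambda^2}{4c^2}\Big)e^{\lambda x}L(\lambda),\qquad
w_-=\int_{-c}^0w,\qquad w_+=\int_0^cw .
\]
Then $w(0)=1$ and $\nu_\lambda(x)L=ce^{-2c|x|}w$. The equation $E(x)=0$ reads
$\int\chi w=0$, that is, $\alpha w_+=(1-\alpha)w_-$. By \eqref{e:d3} and the
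choice of $c$,
\begin{equation}\label{e:w}
(\log w)'=K+x-\lambda\widetilde Q(\lambda),\qquad
\widetilde Q=Q+O(|\lambda|Q+1),\qquad \widetilde Q\ge Q/2 .
\end{equation}

\emph{Step 1: $|x|\le C(1+\ell)$.} From \eqref{e:w} and $\int\chi w=0$,
\[
\int\lambda\chi\widetilde Qw=-\int\chi w'=1-\alpha w(c)-(1-\alpha)w(-c)\le1 .
\]
So $\int\lambda\chi w\le2/Q$. Together with \eqref{e:gap} and $L^I\le CL$, this
gives
\[
F_N(\alpha)=\alpha+\sum_I\kappa_IH^I(\alpha,x)+O(e^{-2c|x|})
=\alpha+\int\chi\rho_xL'\,d\lambda+O(e^{-2c|x|}).
\]
The jump of $\chi\rho_x$ at $0$ is $\alpha-1+D_0(x)$. Integrating by parts,
\begin{equation}\label{e:xi}
\xi=1-D_0(x)-\int\chi L\,\partial_\lambda D_\lambda(x)\,d\lambda
+O\big(e^{-2c|x|}+L(c)+L(-c)\big).
\end{equation}
By \eqref{e:w}, $w\le1$ on one of the intervals $[-c,0]$ and $[0,c]$. Hence
$\int|\chi|w=2\alpha w_+=2(1-\alpha)w_-\le2c$. The integrals in
\eqref{e:margin}, the first for $x\ge0$ and the second for $x<0$, show that
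$|\partial_\lambda D_\lambda(x)|\le C(1+|x|)\nu_\lambda(x)$. So the integral in
\eqref{e:xi} is $O(e^{-c|x|})$. Since $|K|\le Q^{2/3}$, estimate \eqref{e:d3}
gives $L(\pm c)\le e^{c|K|-c^2Q/4}\le e^{-c^2Q/8}$. Finally,
$\min(D_0(x),1-D_0(x))=e^{-2c|x|}/2$. Therefore
\[
e^{-\ell}\le\min(\xi,1-\xi)\le Ce^{-c|x|}+Ce^{-c^2Q/8}.
\]
As $\ell\le\sqrt Q$, the last term is at most $e^{-\ell}/2$, and Step 1 follows.

\emph{Step 2: Laplace's method.} Put $t=(K+x)/\sqrt Q$. By Step 1,
$t=t_N+O(\varepsilon)$ and $|t|\le Q^{1/6}$. For $|s|\le c\sqrt Q$, formula
\eqref{e:w} gives
\[
\log w(s/\sqrt Q)=ts-\frac{s^2}2+O\Big(\frac{1+|s|^3}{\sqrt Q}\Big),\qquad
\log w(s/\sqrt Q)\le ts-\frac{s^2}4 .
\]
On $|s|\le8Q^{1/6}$ the error term is bounded. Outside this range, both
$w(s/\sqrt Q)$ and $e^{ts-s^2/2}$ are at most $e^{-s^2/8}$. On each half-line,
the measure $e^{ts-s^2/2}ds$ has mass at least $1/(C(1+|t|))$, and its
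normalized third absolute moment is at most $C(1+|t|^3)$. Consequently
\[
\sqrt Q\,w_\pm=(1+O(\varepsilon))\sqrt{2\pi}\,e^{t^2/2}\,\Phi(\pm t),
\]
and
\[
\frac{\Phi(G_N)}{\Phi(-G_N)}=\frac{1-\alpha}\alpha=\frac{w_+}{w_-}
=(1+O(\varepsilon))\frac{\Phi(t)}{\Phi(-t)} .
\]
The derivative of $z\mapsto\log(\Phi(z)/\Phi(-z))$ is bounded below by a
positive constant. So $G_N=t+O(\varepsilon)$, which proves part 1.

\emph{Step 3: moments.} It suffices to treat large $N$. On the event
$|B_1|+|B_2|+\ell\le N^{1/7}$ we have $Q\ge N\zeta_0/2$ and $|t_N|\le C|B_1|$.
There, part 1 gives $|G_N-t_N|\le C(1+|B_1|^3+\ell)/\sqrt N$. The complement has
probability $O(N^{-n})$ for every $n$. Since $G_N$ is standard Gaussian and
$|t_N|\le\sqrt N$, the Cauchy-Schwarz inequality completes the proof.
\end{proof}

\subsection{Confidence intervals for Sobol indices}

\begin{cor}
Fix a model satisfying \eqref{e:model} with $\sigma>0$, fix $\alpha\in(0,1)$ and
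let $z=\Phi^{-1}(1-\alpha/2)$. With probability tending to one, $\mathcal I_N$
is nonempty, and its endpoints are
\[
T_N\pm\frac{z\sigma}{\sqrt N}+O_\P\Big(\frac1N\Big).
\]
\end{cor}

\begin{proof}
The kernels $\psi^C$ and $\psi^V$ are unchanged by a common translation of all
outputs. In terms of centered outputs,
$\E(\psi_S(W,W')\mid W)=(\sum_ja_jYY^{u_j}-SM)/(12b^2)$. So
$\zeta=(V\sigma/(12b^2))^2$ at $\theta=S$. Replacing $S$ by $\theta$ changes
each $g_i$ by at most $|\theta-S|$. Including the diagonal terms changes $U_N$
by $O(1/N)$. Hence, for each fixed $A>0$ and uniformly in
$|\theta-S|\le A/\sqrt N$,
\[
\frac QN=\zeta+O_\P(N^{-1/2}),\qquad
U_N=\frac{V(T_N-\theta)}{6b^2}+O_\P(N^{-1}).
\]
Part 1 of Theorem \ref{th:close} is deterministic, so it applies to all these
$\theta$ at once and gives
\[
G_N(\theta)=\frac{\sqrt N(T_N-\theta)}\sigma+O_\P(N^{-1/2}).
\]
Now $\mathcal I_N=\{\theta:|G_N(\theta)|\le z\}$, the function $G_N(\cdot)$ is
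continuous and nonincreasing, and $\sqrt N(T_N-S)$ is tight. Taking $A$ large
proves the claim.
\end{proof}

\section{Power of the significance tests}\label{s:power}

Since the size is exact, an error of order $N^{-1/2}$ in the statistic costs
only $O(1/N)$ in power. The argument follows the principle that first-order
efficiency implies second-order efficiency; see Bickel, Chibisov and van Zwet
\cite{bickel}. No non-lattice condition is needed. Here a test is a function of
$W_1,\dots,W_N$ with values in $[0,1]$.

\begin{theorem}\label{th:power}
Fix $r$, $\alpha\in(0,1)$ and $A,\zeta_0>0$. There is a constant $C$, depending
only on these, such that the inequality
\begin{equation}\label{e:power}
\P_P(\pi_N\le\alpha)\ge\E_P\,\varphi-\frac CN
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item There is a law $P_0$ with $m(P_0)=0$, $\zeta(P_0)\ge\zeta_0$ and
\[
\big|\log(dP/dP_0)-\tau\dot\psi_{P_0}\big|\le A\tau^2
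\quad\text{for some }\tau\in(0,A/\sqrt N],
\]
and $\varphi$ is any test with $\E_{P_0}\varphi\le\alpha$.
\item We have $\zeta(P)\ge\zeta_0$ and $0<m(P)\le A/\sqrt N$, and $\varphi$ is
any test with $\E_{P_0}\varphi\le\alpha$ for all laws $P_0$ such that
$m(P_0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $N$ is large.

\emph{Case 1.} Write $\E_0$ for $\E_{P_0}$, and put $\zeta=\zeta(P_0)$ and
$\dot\psi=\dot\psi_{P_0}$. Let $y$ be the function $\log(dP/dP_0)$, centered and
scaled to unit variance under $P_0$. Then $y-\dot\psi/\sqrt\zeta$ is centered
and uniformly $O(N^{-1/2})$. With $\Lambda_N=N^{-1/2}\sum_iy(W_i)$, the
likelihood ratio of the sample is
\[
\mathcal L=\exp(s_N\Lambda_N-d_N),\qquad 0<s_N\le C,\quad d_N\ge0 .
\]
Moreover $\E_0\mathcal L^2=(1+O(\tau^2))^N\le C$.

Define $B_1,B_2$ by \eqref{e:B} under $P_0$, and put
\begin{align*}
B_3&=\sqrt N\Big(\frac{B_1}{r\sqrt\zeta}-\Lambda_N\Big)\\
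&=\frac N{r\sqrt\zeta}\Big(U_N-\frac rN\sum_i\dot\psi(W_i)\Big)
+\sum_i\Big(\frac{\dot\psi}{\sqrt\zeta}-y\Big)(W_i).
\end{align*}
The first bracket in the last line is a $U$-statistic whose kernel has
conditional mean zero given one observation.

Split $[N]$ into $2r$ blocks of nearly equal size. Each centered summand of
$B_1$, $B_2$ or $B_3$ involves at most $2r-1$ observations, so it misses a
block. Group the summands of each $B_j$ according to the first block that they
miss. This gives $6r$ partial sums, whose moments are bounded by
Lemma \ref{l:mom}. Let $\eta_0=1+\ell$, and let $\eta_1,\dots,\eta_{6r}$ be one
plus the absolute values of these sums. For each $\eta_j$ there is a block whose
observations it does not involve.

Put $\eta=\max_j\eta_j$ and $\Omega=\{\eta\le N^{1/7}\}$. Then
$\P_0(\Omega^c)=O(N^{-2})$. On $\Omega$ we have
$t_N=B_1/(r\sqrt\zeta)+O(\eta^2/\sqrt N)$, and Theorem \ref{th:close} gives
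\[
|G_N-\Lambda_N|\le\max_j\Delta_j\le1,\qquad
\text{where }\Delta_j=C\eta_j^3/\sqrt N .
\]

Let $z=\Phi^{-1}(1-\alpha)$, $\varphi_N=\1_{G_N\ge z}$ and
$\mathcal L_*=\exp(s_Nz-d_N)$. Theorem \ref{th:exact} gives
$\E_0\varphi_N=\alpha\ge\E_0\varphi$. Hence
\[
\E_P(\varphi-\varphi_N)\le
\E_0\big[(\varphi-\varphi_N)(\mathcal L-\mathcal L_*)\big].
\]
The integrand is nonpositive unless $z$ lies between $G_N$ and $\Lambda_N$. The
contribution of $\Omega^c$ is $O(1/N)$ by the Cauchy-Schwarz inequality. So
\[
\E_P(\varphi-\varphi_N)\le\frac CN
+C\sum_j\E_0\big[\Delta_j\1_{|\Lambda_N-z|\le\Delta_j}\big].
\]
In the $j$th term, condition on $\xi$ and on all observations outside a block
not involved in $\eta_j$. The classical Berry-Esseen inequality, applied to the
sum over that block, bounds the conditional probability of
$|\Lambda_N-z|\le\Delta_j$ by $C(\Delta_j+N^{-1/2})$. The term is therefore at
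most $C\,\E_0\eta_j^6/N$. This proves \eqref{e:power}.

\emph{Case 2.} For small $\tau>0$, let $dP_0=(1-\tau\dot\psi_P)\,dP$. Then
$m(P_0)=m(P)-r\tau\zeta(P)+O(\tau^2)$. By continuity, $m(P_0)=0$ for some
$\tau\in(0,2m(P)/(r\zeta_0)]$. For this $\tau$ we have
$\dot\psi_{P_0}=\dot\psi_P+O(\tau)$ and
$\log(dP/dP_0)=\tau\dot\psi_{P_0}+O(\tau^2)$, uniformly. So Case 1 applies with
adjusted constants.
\end{proof}

\begin{rem}
For Sobol indices, Case 2 compares our test with tests that are valid for all
laws on $[-b,b]^{k+1}$ with $\E\psi_\theta=0$. These include laws that come from
no model. For one closed index, Case 1 also gives a comparison within the class
of models. Let $P_0$ be the law of $(Y,Y^u)$ for a model with index $\theta$ and
$\sigma>0$, and let $dP\propto\exp(\tau\dot\psi_{P_0})\,dP_0$. For $s>0$ and a
standard Gaussian variable $\gamma$,
\[
e^{syy'}=e^{-s(y^2+y'^2)/2}\,\E e^{\sqrt s\gamma(y+y')} .
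\]
Thus $P$, like $P_0$, is the law of a conditionally i.i.d.\ pair. It is
therefore the pick freeze law of a model with two uniform inputs and bound $b$,
whose index exceeds $\theta$ for small $\tau$. When $\tau\le A/\sqrt N$, even
the Neyman-Pearson test that knows both laws gains at most $C/N$ in power.
\end{rem}

\section{Closed formula in the centered case}\label{s:centered}

When $\E Y=0$ is known, as in Section 5.3 of \cite{gjklp}, the hypothesis
$S=\theta$ says that the variables
\[
y_i=\frac1{3b^2}\Big(\sum_ja_jY_iY_i^{u_j}-\theta M_i\Big)\in[-1,1]
\]
are centered. Likewise, whatever the value of $\E Y$, the hypothesis
$S^{u_1}=S^{u_2}$ says that
$y_i=((Y_i-Y_i^{u_2})^2-(Y_i-Y_i^{u_1})^2)/(4b^2)$ is centered. For such
hypotheses there is an exact $p$-value that involves no constant $c$. Let
\[
L(\lambda)=\prod_{i=1}^N(1+\lambda y_i),\qquad n_0=\int_{-1}^1L,\qquad
q_0=\frac1{n_0}\int_{-1}^0L,
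\]
and define $n_i,q_i$ in the same way with the $i$th factor removed.

\begin{theorem}
For all $y_1,\dots,y_N\in[-1,1]$, the function
\[
f_N(\alpha)=L(1)\1_{\alpha<q_0}+L(-1)\1_{\alpha>q_0}
+\sum_{i=1}^N|y_i|\,n_i\,\1_{\min(q_0,q_i)<\alpha<\max(q_0,q_i)}
\]
is a probability density on $(0,1)$. If the $y_i$ are independent and centered,
a point drawn from $f_N$ is exactly uniform on $(0,1)$.
\end{theorem}

\begin{proof}
Integrating $L'$ over $[-1,0]$ and over $[-1,1]$ gives
\[
\sum_iy_in_iq_i=1-L(-1),\qquad\sum_iy_in_i=L(1)-L(-1).
\]
If $y_i>0$, the factor $1+\lambda y_i$ is below $1$ for $\lambda<0$ and above
$1$ for $\lambda>0$, and the reverse holds if $y_i<0$. So $q_i-q_0$ has the sign
of $y_i$. Treating $\alpha>q_0$ and $\alpha<q_0$ separately, we find for almost
every $\alpha$ that
\[
f_N(\alpha)=1+\sum_{i=1}^Ny_i\,n_i\,(\1_{\alpha<q_i}-q_i).
\]
Each term of the sum has integral zero over $(0,1)$. Each also has expectation
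zero, because $(n_i,q_i)$ is independent of $y_i$.
\end{proof}

For this simpler $p$-value we claim exactness only. The monotonicity and the
bounds of Sections \ref{s:close} and \ref{s:power} were proved for $\pi_N$.

\end{document}
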